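# A short proof that submodular functions can be minimized combinatorially in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem, due to Schrijver and to Iwata, Fleischer, and Fujishige, that a submodular function given by a value-giving oracle can be minimized by a combinatorial, strongly polynomial-time algorithm. The values may be rational or lie in any ordered field in which one can compute, and no bound on them is needed. The algorithm repeatedly sorts the elements and adds up normalized greedy vectors. From these it decides one element or identifies two elements. On a set of size $n$ it takes $O(n^7)$ oracle calls and arithmetic operations, and it solves no linear programs or linear equations.

## 1. Introduction

Let $V$ be a set of $n$ elements. A function $f$ on the subsets of $V$ is called *submodular* if

$$f(Y)+f(Z)\ge f(Y\cap Z)+f(Y\cup Z) \tag{1}$$

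whenever $Y,Z\subseteq V$. Matroid rank functions and cut functions are the standard examples. A *minimizer* of $f$ is a set at which $f$ takes its least value.

Grötschel, Lovász, and Schrijver [4], [5] found a minimizer in strongly polynomial time with the ellipsoid method. Here $f$ is accessed through a *value-giving oracle*, which answers a query $X$ with $f(X)$. Combinatorial algorithms were obtained by Schrijver [13] and by Iwata, Fleischer, and Fujishige [7]. We prove their theorem in the following form:

(2) *a minimizer of a submodular function given by a value-giving oracle can be found by a deterministic combinatorial algorithm, with $O(n^7)$ oracle calls, arithmetic operations, and comparisons.*

As in [13], the values may belong to any ordered field in which one can compute, and no bound on them is required. For rational values, all numbers that occur have polynomial size. For comparison, the $n^6$ iterations of [13] amount to a bound of $O(n^8)$ oracle calls.

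The earlier combinatorial proofs known to us are of two kinds. Those of Schrijver [13] and Orlin [11] maintain a convex combination of greedy vectors. They update it by solving linear equations, keep it short by Carathéodory reduction, and bound the number of iterations by distance labels and a lexicographic argument. Those of [7], Iwata [6], Iwata and Orlin [8], Dadush, Végh, and Zambelli [1], and Kamiyama [9] maintain a directed graph of implications between elements. They contract its strong components, derive a numerical scale from it, and search for a new arc with a routine adapted to the graph and the scale. The most elementary of these is [9], where the routine is a sorting procedure that exchanges values as well as elements, so as to stay among the linear extensions of the graph.

The proof below uses neither apparatus. It is an induction on $n$, in which only a function on $n-1$ elements is passed to the next round. Beyond standard facts on greedy vectors, it rests on two inequalities, (10) and (14), each proved in a few lines. The key is to divide each greedy vector by its own norm. Then no scale has to be chosen, and ordinary sorting suffices. Either some coordinate of the sum of these vectors moves far from $0$, which decides that element, or some coordinate oscillates, which ties that element to another one.

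Several ingredients come from earlier work. Sorting by accumulated greedy vectors, with (8) and a quadratic bound of type (10), is taken from Kamiyama [9, Lemmas 3.11–3.13]; the normalization allows a shorter proof of this bound. The update resembles the perceptron rule [12], and normalized greedy vectors occur in [1]. Fixing and identifying elements goes back to [7]. Implications were obtained by moving a set within total orders by Lee, Sidford, and Wong [10] and in [1]. Ene and Nguyen [3] showed, as part of a cutting plane method, that one nearly cancelling combination of greedy vectors yields new arcs of the implication graph until a cycle appears. Case 3 in Section 4 is a direct form of that idea, with two sets in place of the graph.

The proof of (2) occupies Sections 2–5 and uses no outside results. Section 6 is a supplement, showing that multiplication and division can be avoided.

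## 2. Preliminaries

Subtracting a constant, we may take $f(\emptyset)=0$. We write $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$, and $x(X):=\sum_{u\in X}x(u)$ for a vector $x$. For $u\notin X$, let $f(u\mid X):=f(X+u)-f(X)$. Applying (1) to $X+u$ and $Y$ gives

$$f(u\mid X)\ge f(u\mid Y)\quad\text{if } X\subseteq Y\subseteq V-u. \tag{3}$$

Let $\prec$ be a total order on $V$, and let $u_\prec$ be the set of elements strictly preceding $u$. A *lower ideal* is a set $U$ with $u_\prec\subseteq U$ for all $u\in U$. The *greedy vector* of $\prec$ (Edmonds [2]) is given by

$$b^\prec(u):=f(u\mid u_\prec). \tag{4}$$

So $b^\prec(V)=f(V)$. If a set $X$ is moved to the front of the order, coordinate $u$ of the greedy vector goes up (if $u\in X$) or down (if $u\notin X$) by

$$g^\prec(X,u):=\begin{cases} f(u\mid u_\prec\cap X)-b^\prec(u) & \text{if } u\in X,\\ b^\prec(u)-f(u\mid u_\prec\cup X) & \text{if } u\notin X.\end{cases} \tag{5}$$

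These numbers are nonnegative by (3). The terms $f(u\mid u_\prec\cap X)$ with $u\in X$ telescope to $f(X)$, and the terms $f(u\mid u_\prec\cup X)$ with $u\notin X$ telescope to $f(V)-f(X)$. Hence

$$f(X)-b^\prec(X)=\sum_{u\in X}g^\prec(X,u)=\sum_{u\notin X}g^\prec(X,u)\ge 0. \tag{6}$$

It follows that, for any set $S$,

$$g^\prec(X,u)\le f(S)-b^\prec(S)\quad\text{if } X\subseteq S\subseteq V-u \ \text{ or } \ u\in S\subseteq X. \tag{7}$$

Indeed, in both cases $g^\prec(X,u)\le g^\prec(S,u)$ by (3), and we apply (6) to $S$.

Finally, if $S$ is a minimizer and $U$ is a lower ideal, then by (3) and telescoping,

$$b^\prec(U\setminus S)\ge\sum_{u\in U\setminus S}f(u\mid u_\prec\cup S)=f(U\cup S)-f(S)\ge 0. \tag{8}$$

## 3. A sorting subroutine

Let $k:=3n^4$ and $x_0:=0$. For $i=1,\dots,k$, let $\prec_i$ order $V$ by nondecreasing value of $x_{i-1}$, breaking ties arbitrarily, and set

$$\lambda_i:=1\Big/\sum_{u\in V}|b^{\prec_i}(u)|,\qquad b_i:=\lambda_i b^{\prec_i},\qquad x_i:=x_{i-1}+b_i. \tag{9}$$

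If we meet $b^{\prec_i}=0$, then $f\ge0$ by (6), and we stop with the minimizer $\emptyset$. So assume that this does not happen.

We claim that for each minimizer $S$ and each $i$:

$$x_i(Y)\ge |Y|^2-n|Y|\quad\text{for all } Y\subseteq V\setminus S. \tag{10}$$

This holds for $i=0$, and we proceed by induction. If $Y=U\setminus S$ for some lower ideal $U$ of $\prec_i$, then $b_i(Y)\ge0$ by (8), and we are done. Otherwise, there exist $s\notin S\cup Y$ and $t\in Y$ with $s\prec_i t$. Then $x_{i-1}(s)\le x_{i-1}(t)$, so the induction hypothesis for $Y+s$ and $Y-t$ gives

$$x_{i-1}(Y)\ge\tfrac12\big(x_{i-1}(Y+s)+x_{i-1}(Y-t)\big)\ge |Y|^2-n|Y|+1. \tag{11}$$

As $b_i(Y)\ge-1$, we obtain (10).

## 4. Algorithm to find a minimizer of $f$

If $V=\emptyset$, return $\emptyset$. Otherwise, run the subroutine and let $x:=x_k$. We show how to eliminate one element $v$.

**Case 1:** *$x(v)<1-n$ for some $v$.* By (10) with $Y=\{v\}$, every minimizer contains $v$.

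Suppose from now on that Case 1 does not apply. In particular, $x(u)\ge-n$ for all $u$. Define

$$h(X):=\sum_{i=1}^k\lambda_i\big(f(X)-b^{\prec_i}(X)\big),\qquad g(X,u):=\sum_{i=1}^k\lambda_i\, g^{\prec_i}(X,u). \tag{12}$$

Each minimizer $S$ has $f(S)\le f(\emptyset)=0$, and therefore, with (6),

$$0\le h(S)\le -x(S)\le n^2. \tag{13}$$

**Case 2:** *$x(v)>n^2$ for some $v$.* Then no minimizer $S$ contains $v$, since otherwise (13) gives $x(v)\le -x(S-v)\le n^2-n$.

**Case 3:** *$|x(u)|\le n^2$ for all $u$.* Choose $v$ with $\sum_i|b_i(v)|$ maximum. This sum is at least $k/n=3n^3$, while $|\sum_i b_i(v)|\le n^2$. So the positive terms $b_i(v)$ add up to at least $n^3$, and the negative terms add up to at most $-n^3$. Consequently,

(14) if $X$ and $X'$ differ precisely in the element $v$, and $f(X)\ge f(X')$, then $h(X)\ge n^3$.

Indeed, (6) gives $\lambda_i f(X)\ge b_i(X)$ and $\lambda_i f(X)\ge\lambda_i f(X')\ge b_i(X')$. So $h(X)\ge\sum_i\max\{0,\,b_i(X')-b_i(X)\}$. Here $b_i(X')-b_i(X)$ equals $b_i(v)$ for all $i$, or equals $-b_i(v)$ for all $i$. This yields (14).

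Starting from $R:=\{v\}$ and $T:=V-v$, do the following:

(15) while $f(R)\ge f(R-v)$, add to $R$ an element $u\notin R$ with $g(R,u)$ maximum;
  while $f(T)\ge f(T+v)$, delete from $T$ an element $u\in T$ with $g(T,u)$ maximum.

Consider a step of either loop, and let $X$ be the current set $R$ or $T$. There are at most $n-1$ candidates $u$. By (6) and (14), their values $g(X,u)$ add up to $h(X)\ge n^3$. So a candidate exists, and the chosen one has $g(X,u)>n^2$. In particular, each loop ends after at most $n-1$ steps.

Throughout, each minimizer $S$ satisfies:

(16) if $v\in S$ then $R\subseteq S$, and if $v\notin S$ then $S\subseteq T$.

This is true initially. A step violating it would have $X\subseteq S\subseteq V-u$ (first loop) or $u\in S\subseteq X$ (second loop). Then (7) and (13) give $g(X,u)\le h(S)\le n^2$, a contradiction.

When both loops have ended, $f(v\mid R-v)<0<f(v\mid T)$. So by (3), $R-v$ contains an element $w\notin T$. By (16), a minimizer contains $v$ if and only if it contains $w$. This concludes Case 3.

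Now for $X\subseteq V-v$, let $\hat X:=X+v$ if we are in Case 1, or if we are in Case 3 and $w\in X$. Let $\hat X:=X$ otherwise. The map $X\mapsto\hat X$ preserves unions and intersections, so

$$f'(X):=f(\hat X)-f(\hat\emptyset) \tag{17}$$

is a submodular function on $V-v$. We have shown that every minimizer of $f$ has the form $\hat X$. Hence we find a minimizer $X$ of $f'$ recursively, and return $\hat X$.

## 5. Running time

There are at most $n$ rounds. In each of them, the subroutine sorts $k$ times and computes $k$ greedy vectors. Next, (15) takes fewer than $2n$ steps, each evaluating at most $kn$ expressions (5). So a round takes $O(kn^2)=O(n^6)$ function evaluations, arithmetic operations, and comparisons. In any round, a value of the current function is a difference of two values of the original function. This gives the total of $O(n^7)$.

Each number computed from the function values is a signed sum of $O(n)$ values of the original function, or a sum of at most $k$ quotients of such signed sums. So if $f$ is rational-valued, its size is polynomial in $n$ and in the largest size of a value returned by the oracle. Thus the algorithm is strongly polynomial, and (2) is proved.

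## 6. Avoiding multiplication and division

Schrijver [13] asked for a *fully combinatorial* algorithm, which only adds, subtracts, and compares function values. Iwata [6] gave the first one; see also [8], [9]. The algorithm above becomes fully combinatorial by rounding, with the same bound on the number of oracle calls. We may assume $n\ge2$, since for $n=1$ one comparison suffices.

Division is needed only for the numbers $\lambda_i b^{\prec_i}(u)$ and $\lambda_i g^{\prec_i}(X,u)$. Each is a quotient $p/q\ge-1$, where $p$ and $q>0$ are signed sums of function values. Replace it by $j/k$, where $j$ is the least integer with $j/k\ge\min\{p/q,n^3\}$. As $-k\le j\le kn^3$, we can find $j$ by comparing $kp$ with polynomially many multiples of $q$, all formed by repeated addition or subtraction. The further work with these numbers involves only their numerators, which are polynomially bounded integers.

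Run the algorithm with the resulting $\tilde b_i$, $\tilde x_i$, $\tilde x$, and $\tilde g$. Let $b_i$, $x$, $g$, and $h$ be the exact quantities for the orders thus produced. Since $\tilde b_i\ge b_i$, the proof of (10) applies to $\tilde x_i$. So Case 1 remains correct.

If Case 1 does not apply, then $x(u)\le\tilde x(u)\le x(u)+1$ gives $x(u)\ge-n$ for all $u$, and (13) holds. Hence each element $v$ of a minimizer has $\tilde x(v)\le n^2-n+1\le n^2$. So Case 2 remains correct.

In Case 3, the chosen $v$ has $|x(v)|\le n^2$ and $\sum_i|b_i(v)|\ge 3n^3-2\ge 2n^3+n^2$, which suffices for (14). So in each step of (15), some candidate $u$ has

$$\tilde g(X,u)\ge\min\{g(X,u),n^3\}\ge \frac{n^3}{n-1}>n^2+1. \tag{18}$$

The chosen candidate therefore has $g(X,u)\ge\tilde g(X,u)-1>n^2$, and the rest of Case 3 is unchanged.

**Note.** We have aimed at a short proof rather than at speed. The combinatorial algorithms of [9] and [11] need only $O(n^5)$ oracle calls, and the cutting plane algorithm of [3] needs $O(n^2\log n)$.
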